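# Batch-Efficient Active Reward Learning with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Human feedback is easiest to collect when all questions can be sent at once. Kong and Yang (2022) showed that one batch of polynomially many queries specifies a reward function if the teacher follows a known generalized linear model in dimension $d$. We ask how many batches are needed when the link function of that model is unknown. For a fixed noise margin and fixed bounds on the slope of the link, the answer is

$$\Theta(\log\log\log d).$$

One batch needs $2^{d^{\Omega(1)}}$ queries, and polynomially many queries need $\log_2\log_2\log_2 d-O(1)$ batches. Conversely, $2\log_2\log_2\log_2 d+O(1)$ batches of polynomial size label every point of an arbitrary pool. Both bounds carry over to reinforcement learning, where the feedback remains independent of the dynamics and of the target accuracy.

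## 1 Introduction

In human-in-the-loop reinforcement learning (RL), an agent learns its task by asking whether particular actions are good. This has two costs: the number of questions, and the number of times the agent must stop and wait for answers.

Kong and Yang (2022) make both costs small. Their agent explores without rewards and then sends a single batch of questions. They give two examples of a teacher, linear and logistic. In both, the probability of the answer "good" is $\sigma(\langle\phi(z),w\rangle)$ for a *link* $\sigma$ known to the agent.

The reward depends only on the sign of $\langle\phi(z),w\rangle$. The link describes how a particular person turns a judgment into an answer, and an agent is unlikely to know it. We therefore ask:

> If the link is unknown, how many times must the agent return to the teacher?

Our contributions are as follows.

1. We give an algorithm that recovers every reward in an arbitrary pool with $\mathrm{poly}(d)$ queries in $2\log\log\log d+O(1)$ batches (Theorem 1).
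2. We show that this number of batches is optimal up to a factor $2+o(1)$, even if all slopes of the link lie in $[1/5,1/3]$ (Theorem 2). In particular, no constant number suffices.
3. We bound the trade-off between the two costs. For each fixed $B\ge4$, the optimal number of queries with $B$ batches is $d^{(\log d)^{\gamma}}$ with $\gamma=2^{-\Theta(B)}$.
4. We transfer both bounds to finding a near-optimal policy (Theorem 3).

### 1.1 Related Work

**Active Reward Learning.** We use the feedback model of Kong and Yang (2022). Their one-batch bound is $\tilde O(\dim^2(\mathcal F)/\Delta^2)$ for a response class $\mathcal F$ whose eluder and Kolmogorov dimensions are at most $\dim(\mathcal F)$. Later work on active preference queries (Ji et al., 2024; Zhao and Jun, 2026) uses a known link.

**Unknown Links.** Kalai and Sastry (2009) and Kakade et al. (2011) learn such models in mean squared error. The closest active results are those of Gajjar et al. (2024) and In et al. (2026). The latter show that one batch of $\tilde O(d^{\max(1,q/2)})$ queries suffices for $\ell_q$ regression, for fixed $q$ and accuracy. Their lower bound also holds for adaptive queries, so it does not separate numbers of batches. We need correctness at every point, since a policy can steer toward a single mislabeled action.

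Kang et al. (2025) and Dey et al. (2026) study bandits with an unknown link and randomly drawn arms. Kane et al. (2017) label a pool by exact comparisons, in a number of stages that grows with the pool size. We know of no earlier superpolynomial lower bound for a bounded number of batches in our model, nor of a comparable upper bound.

**Techniques.** Using optimal designs to control misspecification follows Lattimore et al. (2020), and passing to tensor powers follows Barvinok (2003). Our dimension count is in the spirit of the method of multiplicities (Dvir et al., 2013). Lemma 3 combines the trace bound for near-identity matrices (see Alon, 2009) with a quantitative form of an idea of Flanders (1962): a generic member of a matrix space has nearly the rank that the space permits. The lower bound uses the polynomial set systems of Nisan and Wigderson (1994) and round elimination (Miltersen et al., 1998).

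## 2 Preliminaries

### 2.1 Episodic MDPs with Human Feedback

We consider an episodic Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, horizon $H$ and binary rewards. Fix a stage. A query at $z=(s,a)$ returns an independent Bernoulli answer with mean $f^*(z)$, and queries may be repeated. The reward is $r(z)=\mathbf 1\{f^*(z)>1/2\}$.

An algorithm uses *$B$ batches* if it submits $B$ lists of queries, each chosen after seeing the answers to the earlier lists. All counts are worst-case.

**Additional Notations.** The symbol $\log$ has base 2, and $d\ge16$. For a function $u$ on a finite pool $\mathcal Z$ and $S\subseteq\mathcal Z$, put $|u|_S=\max_{x\in S}|u(x)|$, with $|u|_\emptyset=0$. Put $\|u\|_\infty=|u|_{\mathcal Z}$.

## 3 Technical Overview

### 3.1 Why Few Batches Fail

An unknown link can absorb a small perturbation of the scores. We place many copies of a small problem in a larger space and activate one at random. The other copies still depend on the hidden parameter, but we bend the link to cancel that dependence exactly. The first batch can then reveal which copy is active, and nothing more.

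### 3.2 Why Slightly More Batches Suffice

The answers arrange the queried points along a line, and every plausible score is nearly Lipschitz along that line. Hence polynomials in the plausible scores have few degrees of freedom on these points. We choose the queries so that they determine such polynomials on the whole pool. This forces the remaining problem to have much smaller effective dimension.

Both arguments lead to the same recursion. With a budget of $N$ queries, the ratio $\log(\text{dimension})/\log N$ is roughly squared at each step. It takes $\log\log\log N$ squarings to bring a small constant down to $1/\log N$.

## 4 Pool-Based Reward Learning with an Unknown Link

We are given a finite pool $\mathcal Z$ and features $\phi:\mathcal Z\to\mathbb R^d$. Let $V$ be the space of *scores* $z\mapsto\langle\phi(z),w\rangle$.

**Assumption 1 (Unknown Link).** We have $f^*=\sigma\circ u^*$, where $u^*\in V$ and $\|u^*\|_\infty\le1$. The link $\sigma:[-1,1]\to[0,1]$ satisfies $\sigma(0)=1/2$ and

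$$(t-t')/L\le\sigma(t)-\sigma(t')\le t-t'\qquad\text{for } t\ge t'.$$

**Assumption 2 (Bounded Noise).** For all $z\in\mathcal Z$, $|f^*(z)-1/2|>\Delta$.

The agent knows $L$ and $\Delta$, but neither $u^*$ nor $\sigma$.

**Examples.** The linear link $(1+t)/2$ and the logistic link both satisfy Assumption 1 with $L=6$.

We use the following form of the Kiefer–Wolfowitz theorem.

**Lemma 1 (Designs).** Let $\psi$ map a finite set into $\mathbb R^D$. There is a subset $\mathcal D$ of at most $D^2$ points such that every $\psi(z)$ equals $\sum_{x\in\mathcal D}c_x\psi(x)$ for some reals with $\sum_x|c_x|\le\sqrt D$. We call $\mathcal D$ a *design* for $\psi$.

### 4.1 Algorithm

Put $p=140$ and fix a parameter $T\ge p^2$. Define

$$a_0=\lceil\log\max\{2^{16},3L,1/\Delta\}\rceil,\qquad a_{j+1}=\big\lceil\sqrt{a_jT\log d}\,\big\rceil,\qquad A_j=2^{a_j}.$$

Let $J$ be the first index with $A_J\ge d$, and put $\eta=A_J^{-p}$.

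To *probe* a point $x$ is to query it $\lceil\eta^{-2}\ln(2N_0/\delta)\rceil$ times and record the mean answer $y_x$. Here $N_0$ is the a priori bound on the number of probes from Appendix A.4. No point is probed twice. If $Q$ is the set of probed points, the plausible scores are

$$K=\big\{u\in V:\ \|u\|_\infty\le1,\ \ |u(x)-u(x')|\le L(|y_x-y_{x'}|+2\eta)\ \ \forall x,x'\in Q\big\}.$$

This set is compact, convex and symmetric, and it shrinks as $Q$ grows. Put $\rho(z,x)=\max_{u\in K}|u(z)-u(x)|$.

**Definition 1 (Spanner).** A set $S\subseteq\mathcal Z$ is an *$A$-spanner* of $K$ if $\|u\|_\infty\le A|u|_S+A^{-p}$ for all $u\in K$.

Once a spanner has been probed, it yields approximate features whose dimension does not involve $d$.

**Lemma 2 (Compression).** Suppose $Q$ contains an $A$-spanner of $K$, where $A\ge A_0$ and $A^p\le1/\eta$. For each positive integer $n\le A^p$ there are a map $\psi_n:\mathcal Z\to\mathbb R^n$ and a linear map $\Phi_n:V\to\mathbb R^n$ such that, for all $z\in\mathcal Z$ and $u\in K$,

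$$\|\psi_n(z)\|_1\le A,\qquad\|\Phi_nu\|_\infty\le1,\qquad|u(z)-\langle\psi_n(z),\Phi_nu\rangle|\le2A^2/n.$$

**Algorithm 1 (Reward Learning with an Unknown Link).**

1. Probe a design $S_J$ for $\phi$.
2. For $j=J,\dots,1$, put $A=A_j$, $m=A_{j-1}$ and $n=A^p$. Let $k$ be the least multiple of 4 with $m^k>n^8$.
   - Build $\psi_n$ from $S_j$, and probe a design for $z\mapsto\psi_n(z)^{\otimes k}$.
   - Probe a smallest $m$-spanner $S_{j-1}$ of the updated set $K$.
3. Call $z$ *settled* if $\rho(z,x)\le\Delta$ for some $x\in Q$. Finish in one of two ways.
   - (a) Probe unsettled points one at a time until none is left.
   - (b) In one batch, probe a smallest $\Delta$-cover of $\mathcal Z$ with respect to $\rho$.
4. Return $\hat r(z)=\mathbf 1\{y_x>1/2\}$, where $x\in Q$ satisfies $\rho(z,x)\le\Delta$.

### 4.2 Theoretical Guarantee

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 returns $\hat r=r$ on all of $\mathcal Z$. For a suitable $T$, its cost is as follows.

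(a) Version (a) uses at most $2\log\log\log d+\mathrm{poly}(L/\Delta)$ batches and $\mathrm{poly}(d,L/\Delta)\log(2/\delta)$ queries.

(b) For any integer $j\ge1$, version (b) uses at most $2j+2$ batches, and the number of queries is at most

$$e^{\mathrm{poly}(L/\Delta)}\cdot d^{\,O\left((\log d)^{1/(2^j-1)}\right)}\cdot\log(2/\delta).$$

All implied constants are absolute. In particular, neither bound depends on $|\mathcal Z|$.

**Proof Sketch.** The main task is to show that $S_{j-1}$ is small. If it is not, there are many plausible scores, each large at its own point and small at almost all the others. Products of random combinations of these scores then span a space of dimension $(m/2)^k$. A Taylor expansion on the design allows only dimension $n2^km^{3k/4}$, which is smaller.

## 5 A Lower Bound on the Number of Batches

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$. Let either

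- $B=1$ and $N=2^{d^c}$, or
- $B\ge2$ and $N=d^T$, where $T=c\,(\log d/\log\log d)^{1/(2^{B-1}-1)}$ is assumed to be at least 1.

There are a pool in $\{0,1\}^d$ and a distribution over teachers with the following properties. Every teacher satisfies Assumptions 1 and 2 with $L=5$ and $\Delta=1/10$, and gives reward 1 to exactly one point. No algorithm with $B$ batches and at most $N$ queries finds that point with probability above $5/8$.

**Remark 1.** An algorithm that succeeds with probability $2/3$ using $d^C$ queries, $C\ge1$, must have $T<C$. This gives $B\ge\log\log\log d-O_C(1)$. With Theorem 1, the batch complexity is therefore $\Theta(\log\log\log d)$ for all fixed $L\ge5$ and $\Delta\le1/10$.

**Proof Sketch.** We iterate the construction of Section 3.1. Each iteration defeats one more batch and raises the dimension from $m$ to $2^{O(\sqrt{\log m\log N})}$. Different iterations bend the link on disjoint intervals, so the slope and margin bounds do not deteriorate.

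## 6 RL with an Unknown Link

Call an RL procedure *two-phase* if it explores without rewards, selects a finite pool for each stage, and plans from its data and the true rewards on these pools. The online tabular method of Kong and Yang (2022, Theorem 2) has this form. It finds an $\varepsilon$-optimal policy in $\tilde O(H^4|\mathcal S||\mathcal A|/\varepsilon^2+H^3|\mathcal S|^2|\mathcal A|/\varepsilon)$ episodes.

**Theorem 3.** Suppose every stage satisfies Assumptions 1 and 2, possibly with its own link.

(a) Any two-phase procedure can be run with $H\,\mathrm{poly}(d,L/\Delta)\log(2H/\delta)$ queries in $2\log\log\log d+\mathrm{poly}(L/\Delta)$ batches. It uses no extra episodes, and its failure probability grows by at most $\delta$.

(b) For $B$ and $N$ as in Theorem 2, there is a known deterministic MDP with two actions and $H=O(B\log N\log d)$, with $L=5$ and $\Delta=1/10$, in which no algorithm with $B$ batches and $N$ queries finds a $1/4$-optimal policy with probability above $5/8$ for every teacher.

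## 7 Conclusions and Discussions

One-batch reward learning depends on knowing the teacher's link. Without that knowledge, the necessary number of batches is unbounded, but it grows only like $\log\log\log d$.

Our results are information-theoretic. The polynomial in Theorem 1 has a very large degree, and we make no claim about running time. We leave open the leading constant, which lies between 1 and 2, and the optimal dependence on $L/\Delta$. The hard links are Lipschitz but not smooth, and smoother classes may need fewer batches.

## References

- Alon (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*
- Barvinok (2003). Approximating a norm by a polynomial. *Geometric Aspects of Functional Analysis.*
- Dey, Bhore, Ghosh (2026). Optimal regret for single index bandits. arXiv:2605.09454.
- Dvir, Kopparty, Saraf, Sudan (2013). Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.*
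- Flanders (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.*
- Gajjar, Tai, Xu, Hegde, Li, Musco (2024). Agnostic active learning of single index models with linear sample complexity. *COLT.*
- In, Li, Tai, Wu (2026). Active regression for single-index models with unknown link functions. arXiv:2608.01287.
- Ji, He, Gu (2024). Reinforcement learning from human feedback with active queries. arXiv:2402.09401.
- Kakade, Kalai, Kanade, Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS.*
- Kalai, Sastry (2009). The Isotron algorithm: high-dimensional isotonic regression. *COLT.*
- Kane, Lovett, Moran, Zhang (2017). Active classification with comparison queries. *FOCS.*
- Kang, Liu, Yi, Lyu, Zhang, Zhou, Li (2025). Single index bandits: generalized linear contextual bandits with unknown reward functions. arXiv:2506.12751.
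- Kong, Yang (2022). Provably feedback-efficient reinforcement learning via active reward learning. *NeurIPS*; arXiv:2304.08944.
- Lattimore, Szepesvári (2020). *Bandit Algorithms.* Cambridge University Press.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML.*
- Miltersen, Nisan, Safra, Wigderson (1998). On data structures and asymmetric communication complexity. *JCSS.*
- Nisan, Wigderson (1994). Hardness vs randomness. *JCSS.*
- Zhao, Jun (2026). Towards optimality in active preference learning. arXiv:2602.01581.

---

**Road map for the appendices.** Appendices A, B and C prove Theorems 1, 2 and 3 respectively.

## A Proof of Theorem 1

The lemmas in this appendix hold for arbitrary recorded values $y_x\in[0,1]$. The teacher's noise enters only at the end.

### A.1 Designs and Compression

*Proof of Lemma 1.* Restrict to the span of the vectors $\psi(z)$. The Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1) gives a distribution $\pi$ on at most $D(D+1)/2$ points such that $\Sigma=\mathbb E_\pi\psi\psi^\top$ satisfies $\psi(z)^\top\Sigma^{-1}\psi(z)\le D$ for all $z$. Take $c_x=\pi(x)\psi(x)^\top\Sigma^{-1}\psi(z)$ and apply Cauchy–Schwarz. ∎

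For $n\le1/\eta$, partition $[0,1]$ into $n$ intervals of equal length. Group the probed points into $n$ *cells* according to the interval containing $y_x$. For $x,x'$ in one cell and $u\in K$,

$$|u(x)-u(x')|\le3L/n\le A_0/n.\tag{1}$$

*Proof of Lemma 2.* Let $S\subseteq Q$ be the spanner. By the minimax theorem,

$$\min_{\|\theta\|_1\le A}\ \max_{u\in K}\Big(u(z)-\sum_{x\in S}\theta_xu(x)\Big)=\max_{u\in K}\big(u(z)-A|u|_S\big)\le A^{-p}.$$

Let $\theta(z)$ be a minimizer. Since $K$ is symmetric, the bound holds in absolute value.

Choose a representative $x_c$ of each nonempty cell $c$. Put $(\Phi_nu)_c=u(x_c)$ and $\psi_n(z)_c=\sum_{x\in S\cap c}\theta_x(z)$, with zeros for empty cells. By (1), the total error is at most $A^{-p}+A^2/n\le2A^2/n$. ∎

### A.2 Random Products Expand

Let $\Omega$ be a finite set with the uniform distribution, and let $\|\cdot\|$ be the norm of $L^2(\Omega;\mathbb C)$.

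**Lemma 3 (Expansion).** Let $2^{10}\le m\le A$ be integers. Let $\alpha_a,v_a:\Omega\to\mathbb R$ be at most $A^{20}$ pairs of functions, and put $F(i,j)=\sum_a\alpha_a(i)v_a(j)$. Suppose that

$$\sum_a\alpha_a(i)^2\le A^{10},\qquad F(i,i)\ge\tfrac12,\qquad|F|\le2,\qquad\Pr_{i,j}\big[|F(i,j)|>3/m\big]\le1/M.\tag{2}$$

Let $W\ne0$ be a subspace on which $\max_j|f(j)|\le\Lambda\|f\|$, where $m^2\Lambda^4\le M$. Then there exist

- functions $g_b=\sum_a\gamma_{ab}v_a$ for $b=1,\dots,m$, with $\sum_{a,b}|\gamma_{ab}|\le A^{22}$, and
- a subspace $W^+$ with $\dim W^+\ge\frac m2\dim W$,

such that every $f\in W^+$ equals $\sum_bg_bf_b$ for some $f_b\in W$ with $\sum_b\|f_b\|^2\le A^{12}\|f\|^2$.

*Proof.* Put $D=\dim W$ and $\lambda=A^{-6}$. Let $E_b:W^m\to L^2$ extract the $b$-th component, and put $X_{ab}=\operatorname{diag}(v_a)E_b$. Let $X=\sum_{a,b}\gamma_{ab}X_{ab}$, where the $\gamma_{ab}$ are independent standard complex Gaussians.

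Let $P$ and $\Pi$ be the spectral projections of $X^*X$ and $XX^*$, respectively, for the interval $[0,\lambda^2)$. Take $W^+$ to be the range of $I-\Pi$. Every $f\in W^+$ has a preimage under $X$ of norm at most $\|f\|/\lambda$, which is the required representation. To control $\dim W^+$, we bound

$$\Gamma=\sum_{a,b}\|\Pi X_{ab}P\|_{\rm HS}^2$$

in two ways.

*Step 1: $\Gamma$ is small on average.* Put $Y=(X^*X+\lambda^2)^{-1}$ and $\tilde Y=(XX^*+\lambda^2)^{-1}$. Since $I-XYX^*=\lambda^2\tilde Y$,

$$\frac{\partial(YX^*)}{\partial\bar\gamma_{ab}}=YX_{ab}^*-YX_{ab}^*XYX^*=\lambda^2YX_{ab}^*\tilde Y.$$

Gaussian integration by parts, $\mathbb E[\gamma h]=\mathbb E[\partial h/\partial\bar\gamma]$, now gives

$$mD\ge\mathbb E\operatorname{tr}(XYX^*)=\lambda^2\sum_{a,b}\mathbb E\operatorname{tr}(X_{ab}YX_{ab}^*\tilde Y).$$

We have $Y\succeq P/(2\lambda^2)$ and $\tilde Y\succeq\Pi/(2\lambda^2)$. Hence $\mathbb E\Gamma\le4\lambda^2mD$.

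*Step 2: $\Gamma$ is large if $\dim W^+<mD/2$.* Put $\Theta=\sum_bE_bPE_b^*$, and let $P_W$ be the orthogonal projection onto $W$. Then

$$0\preceq\Theta\preceq mP_W,\qquad\operatorname{tr}\Theta=\operatorname{tr}P\ge mD/2,\qquad\Gamma=\sum_a\|\Pi\operatorname{diag}(v_a)\Theta^{1/2}\|_{\rm HS}^2.$$

Write kernels with respect to the uniform distribution, so that $(\Theta f)(j)=\mathbb E_i\Theta(j,i)f(i)$. Since $P_W(i,i)\le\Lambda^2$, positivity gives $|\Theta(j,i)|\le m\Lambda^2$.

The operator $R=\sum_a\operatorname{diag}(v_a)\,\Theta\operatorname{diag}(\alpha_a)$ has kernel $\Theta(j,i)F(i,j)$. By (2) and $\|\Theta\|_{\rm HS}^2\le m^2D$,

$$\operatorname{tr}R\ge\frac{mD}4,\qquad\|R\|_{\rm HS}^2\le\frac9{m^2}\|\Theta\|_{\rm HS}^2+\frac{4m^2\Lambda^4}M\le16D.$$

The projection $I-\Pi$ has rank less than $mD$, so $|\operatorname{tr}((I-\Pi)R)|\le4\sqrt m\,D\le mD/8$. Thus $|\operatorname{tr}(\Pi R)|\ge mD/8$. By Cauchy–Schwarz,

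$$(mD/8)^2\le\Gamma\sum_a\|\Theta^{1/2}\operatorname{diag}(\alpha_a)\|_{\rm HS}^2\le\Gamma A^{10}\operatorname{tr}\Theta\le\Gamma A^{10}mD.$$

Therefore $\Gamma\ge mD/(64A^{10})$.

By Markov's inequality, $\dim W^+<mD/2$ has probability at most $256/A^2$. Also $\mathbb E\sum_{a,b}|\gamma_{ab}|\le A^{21}$, so this sum exceeds $A^{22}$ with probability at most $1/A$. Some outcome avoids both events. ∎

### A.3 One Iteration of the Algorithm

**Lemma 4 (Shrinking).** Let $A,m$ be integers with $m\ge A_0$, $m^p\le A$ and $n:=A^p\le1/\eta$. Let $k$ be a multiple of 4 with $m^k>n^8$. Suppose $Q$ contains an $A$-spanner of $K$. Let $K'$ be the set of plausible scores after probing a design $\mathcal D$ for $\psi_n^{\otimes k}$. Then $K'$ has an $m$-spanner of size at most $dA^{119k}$.

*Proof.* Let $\mathcal U=\{u\in AK':\|u\|_\infty=1\}$. It suffices to find $S'$ with $|u|_{S'}\ge1/m$ for all $u\in\mathcal U$. Indeed, every $u\in K'$ satisfies either $\|u\|_\infty\le1/A\le m^{-p}$ or $u/\|u\|_\infty\in\mathcal U$.

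Take a $1/m$-net $\mathcal U_0\subseteq\mathcal U$ in $\|\cdot\|_\infty$ of size at most $(3m)^d$. Say that $z$ *detects* $u$ if $|u(z)|\ge2/m$. Put $M=A^{118k}$.

**Claim.** For every nonempty subset of $\mathcal U_0$, some point of $\mathcal Z$ detects at least a $1/M$ fraction of it.

Given the claim, greedy selection detects all of $\mathcal U_0$ with at most $Md\ln(3m)+1\le dA^{119k}$ points. These points form the required set $S'$.

Suppose the claim fails for $\{u_i\}_{i\in\Omega}$. After changing signs, choose $z_i$ with $u_i(z_i)=1$. Then $\Pr_{i,j}[|u_i(z_j)|\ge2/m]<1/M$.

*Step 1: reduce to few generators.* Put $n_0=A^{10}$ and apply Lemma 1 to $i\mapsto\Phi_{n_0}u_i$. We obtain $\Omega_0\subseteq\Omega$ with $|\Omega_0|\le A^{20}$, and coefficients with $\sum_{a\in\Omega_0}|\alpha_a(i)|\le A^5$, such that $\Phi_{n_0}$ annihilates

$$u_i-\sum_{a\in\Omega_0}\alpha_a(i)u_a.$$

This function lies in $2A^6K$. By Lemma 2, its sup norm is at most $2A^6\cdot2A^2/n_0=4/A^2$.

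For $a\in\Omega_0$, define $v_a(z)=\langle\psi_n(z),\Phi_nu_a\rangle$. Lemma 2 gives $\|v_a-u_a\|_\infty\le2A^3/n$, so $\|v_a\|_\infty\le2$. By (1) for $K'$, the function $v_a$ varies by at most $5A^3/n$ on each of the $n$ cells of $\mathcal D$.

The function $F(i,j)=\sum_a\alpha_a(i)v_a(z_j)$ satisfies

$$|F(i,j)-u_i(z_j)|\le4/A^2+2A^8/n\le1/m.$$

Hence (2) holds, where $v_a$ is read as the function $j\mapsto v_a(z_j)$.

*Step 2: build a large space of polynomials.* Start with the space $W_0$ of constants on $\Omega$, and apply Lemma 3 $k$ times. Application $l$ gives a space $W_l$ with $\dim W_l\ge(m/2)^l$. It also gives $m$ combinations of the $v_a$, which we collect into a map $G_l:\mathcal Z\to\mathbb C^m$. The coefficient bound gives

$$\|G_l(z)\|_2\le A^{23},\qquad\|G_l(x)-G_l(x')\|_2\le A^{26}/n\tag{3}$$

for all $z\in\mathcal Z$ and all $x,x'$ in one cell of $\mathcal D$.

By induction, every $f\in W_l$ has a representation

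$$f(j)=\beta\cdot\big(G_1(z_j)\otimes\dots\otimes G_l(z_j)\big),\qquad\|\beta\|_2\le A^{6l}\|f\|,\tag{4}$$

where the dot is the bilinear pairing. In particular, $W_l$ admits $\Lambda=A^{29l}$. Since $m^2A^{116l}\le M$, each application of Lemma 3 is valid.

*Step 3: these polynomials have few degrees of freedom.* Put $G=G_1\otimes\dots\otimes G_k$, and choose a representative $x_c$ of each nonempty cell of $\mathcal D$. For a cell $c$ and a set $I\subseteq\{1,\dots,k\}$ with $|I|\le3k/4$, consider the tensors with factor $G_l(x_c)$ at each $l\notin I$ and arbitrary factors at $l\in I$. Let $\mathcal E$ be the span of all these tensors. Since $m\ge2^{16}$ and $m^{k/8}>n$,

$$\dim\mathcal E\le n2^km^{3k/4}<(m/2)^k\le\dim W_k.\tag{5}$$

For $x$ in cell $c$, write $G_l(x)=G_l(x_c)+(G_l(x)-G_l(x_c))$ and expand $G(x)$. The terms with at most $3k/4$ difference factors lie in $\mathcal E$. By (3),

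$$\operatorname{dist}(G(x),\mathcal E)\le2^kA^{26k}n^{-3k/4}\qquad(x\in\mathcal D).$$

Each $G_l(z)$ is linear in $\psi_n(z)$, so $G(z)$ is linear in $\psi_n(z)^{\otimes k}$. The design property therefore writes $G(z)=\sum_{x\in\mathcal D}c_xG(x)$ with $\sum_x|c_x|\le n^{k/2}$. Thus

$$\operatorname{dist}(G(z),\mathcal E)\le A^{27k}n^{-k/4}\qquad(z\in\mathcal Z).$$

For $f\in W_k$, let $\beta(f)$ be the minimum-norm coefficient vector in (4). It depends linearly on $f$. By (5), there is an $f$ with $\|f\|=1$ such that $\beta(f)$ annihilates $\mathcal E$. For every $j\in\Omega$, this $f$ satisfies

$$|f(j)|\le A^{6k}\cdot A^{27k}n^{-k/4}=A^{-2k}<1.$$

This contradicts $\|f\|=1$ and proves the claim. ∎

### A.4 The Last Step and the Total Cost

**Lemma 5.** Suppose $Q$ contains an $A$-spanner of $K$ with $A=A_0$. Then step 3(a) makes at most $6A^{16}$ probes, and step 3(b) makes at most $(1+4A^2)^{A^4}$ probes.

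*Proof.* For (b), Lemma 2 with $n=A^4$ gives

$$\rho(z,x)\le\|\psi_n(z)-\psi_n(x)\|_1+4/A^2.$$

A maximal subset of $\mathcal Z$ whose images are $1/(2A)$-separated in $\ell_1$ is therefore a $\Delta$-cover. The images lie in an $\ell_1$ ball of radius $A$, so comparing volumes gives the bound.

For (a), put $n=A^{16}$ and fix the maps of Lemma 2. They remain valid as $K$ shrinks. At most $n$ probes land in a previously empty cell. Suppose $5n$ other probes $z_1,\dots,z_{5n}$ occur, in this order.

Let $x_t$ be an earlier probed point in the cell of $z_t$. Since $z_t$ was unsettled, some $u_t$ that was plausible just before this probe has $|u_t(z_t)-u_t(x_t)|>\Delta$.

Consider the matrix with entries $u_s(z_t)-u_s(x_t)$. By (1), its entries with $s>t$ have magnitude at most $A/n$. Setting them to zero gives a triangular matrix $U$ with $|\det U|\ge\Delta^{5n}$ and operator norm at most $10n$.

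By Lemma 2, $U$ is entrywise within $5A^2/n$ of a matrix of rank at most $n$. The squares of its last $4n$ singular values thus sum to at most $625A^4$. By the AM–GM inequality,

$$\Delta^{5n}\le(10n)^n\Big(\frac{625A^4}{4n}\Big)^{2n}.$$

Hence $\Delta^5\le A^{10}/n=A^{-6}$, which contradicts $\Delta\ge1/A$. ∎

*Proof of Theorem 1.* Put $\ell=\log d$. For $j<J$ we have $a_j<\ell$, so

$$a_{j+1}\ge\sqrt T\,a_j\ge p\,a_j,\qquad a_{j+1}^2/a_j\le4T\ell.$$

The first design is an $A_J$-spanner, because $\sqrt d\le A_J$. A spanner remains a spanner when $K$ shrinks. Hence Lemma 4 applies in every iteration, and Lemma 5 applies afterwards.

In iteration $j$ we have $k\le9p\,a_j/a_{j-1}$, so $A_j^k\le d^{36pT}$. The design has at most $A_j^{2pk}$ points and the new spanner has at most $dA_j^{119k}$ points. Both numbers are $d^{O(T)}$. Also $1/\eta\le A_0^p\,d^{O(T)}$.

The schedule satisfies $T\ell/a_{j+1}\le(T\ell/a_j)^{1/2}$, and so $T\ell/a_j\le(T\ell)^{2^{-j}}$. Consequently

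$$J\le j\quad\text{whenever}\quad T^{2^j-1}\ge\ell.$$

For (a), take $T=p^2$, which gives $J\le\lceil\log\log\ell\rceil$. For (b), take $T=\max\{p^2,\ell^{1/(2^j-1)}\}$, which gives $J\le j$.

Steps 1 and 2 use $2J+1$ batches and $d^{O(T)}$ probes. Adding the bound of Lemma 5 defines $N_0$. Since $A_0=O(L/\Delta)$, the stated costs follow.

It remains to prove correctness. Each probe uses fresh answers. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every probe has $|y_x-f^*(x)|\le\eta$. On this event, Assumption 1 gives $u^*\in K$ throughout.

If $\rho(z,x)\le\Delta$, then $|f^*(z)-f^*(x)|\le\Delta$, and Assumption 2 forces $r(z)=r(x)$. Finally, $r(x)=\mathbf 1\{y_x>1/2\}$ because $\eta\le\Delta$. ∎

## B Proof of Theorem 2

Put $\sigma_0(t)=1/2+t/4$. For $j\ge1$, put

$$h_j=2^{-j-2},\qquad b_j=-1/2-3h_j,\qquad I_j=(b_j-h_j,\ b_j+h_j).$$

The $I_j$ are disjoint open subintervals of $(-1,-1/2)$.

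A *level-$j$ instance* in dimension $m$ consists of a pool in $\{0,1\}^m$, all of whose points have first coordinate 1, and a random teacher $(w,\sigma)$ that always satisfies the following conditions.

1. $\|w\|_\infty\le1$.
2. The link $\sigma$ is continuous and piecewise linear with slopes in $[1/5,1/3]$. It equals $\sigma_0$ outside $I_1\cup\dots\cup I_j$.
3. Exactly one point, called *good*, has score $1/2$. All other scores lie in $\{-1/2\}\cup I_1\cup\dots\cup I_j$.

Such teachers satisfy Assumptions 1 and 2 with $L=5$ and $\Delta=1/10$. The *value* of the instance is the largest probability of finding the good point with $j$ batches and at most $N$ queries.

At level 0, take the pool $\{(1,1,0),(1,0,1)\}$, the link $\sigma_0$, and $w=\pm(0,\frac12,-\frac12)$ with a uniform sign. Its value is $1/2$.

### B.1 Defeating One More Batch

**Lemma 6 (Lifting).** Take a level-$(j-1)$ instance in dimension $m\ge2^j$ and an integer $k\ge1$, and put $P=\binom{2m+k}k$. There is a level-$j$ instance whose value is larger by at most $2^{-j-3}$. Its dimension $m^+\ge2m$ satisfies

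$$\log m^+\le C_1\big(\log P+k^{-1}\log N\big),$$

where $C_1\ge1$ is an absolute constant.

*Proof.* A *pattern* is a pair $\pi=(\pi^+,\pi^-)$ of vectors in $\mathbb Z_{\ge0}^m$ whose entries have total sum at most $k$. There are $P$ patterns. The vectors $\bar\pi=\pi^+-(k+1)\pi^-$ are distinct and satisfy $\|\bar\pi\|_1\le k(k+1)$.

For uniform $\kappa\in\{1,\dots,P^2\}^m$, two given patterns have the same value of $\langle\bar\pi,\kappa\rangle$ with probability at most $P^{-2}$. So we can fix $\kappa$ for which all these values differ. Put

$$\tau=\frac{h_j}{2k(k+1)P^2},\qquad t_\pi=b_j+\tau\langle\bar\pi,\kappa\rangle.$$

The numbers $t_\pi$ lie within $h_j/2$ of $b_j$. They are at distance at least $\tau$ from each other and from the endpoints of $I_j$.

*The pool.* Let $s$ be the least multiple of $k+2$ with $s\ge20k/\tau$. Let $q$ be the least prime with $q\ge\max\{ms,N^{1/k}\}$. Choose $ms$ *positions* in $\mathbb F_q$ and divide them into $m$ groups of size $s$. Write $i(x)$ for the group of position $x$.

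In group $i$, call $s/(k+2)$ positions *negative* and give them weight $\omega_x=-(k+1)\kappa_i$. Call the others *positive* and give them weight $\omega_x=\kappa_i$. The weights in each group sum to zero.

The new space has a first coordinate $e_*$, and a coordinate $e_{x,y}$ for each position $x$ and each $y\in\mathbb F_q$. Thus $m^+=1+msq$. Since $1/h_j\le4m$ and $m,k\le P$, we have $ms\le P^{O(1)}$. Bertrand's postulate then gives the dimension bound.

For each polynomial $v$ over $\mathbb F_q$ of degree at most $k$ and each old pool point $a$, define

$$z_{v,a}=e_*+\sum_xa_{i(x)}\,e_{x,v(x)}.$$

The points with a given $v$ form *block $v$*. The $q^{k+1}$ blocks are disjoint, because $a_1=1$ and $s>k$.

*The scores.* Draw an old teacher $(w,\sigma)$ and an independent uniform $v$. Put $\bar w=w-b_je_1$, so that $\|\bar w\|_\infty\le2$. Define

$$w^+=b_je_*+\sum_x\Big(\frac{\bar w_{i(x)}}s+\tau\omega_x\Big)e_{x,v(x)}.$$

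We have $\|w^+\|_\infty\le1$, since $2/s+h_j/2\le1$. In block $v$ the weights cancel, so

$$\langle z_{v,a},w^+\rangle=b_j+\langle a,\bar w\rangle=\langle a,w\rangle.\tag{6}$$

Now let $v'\ne v$. The two polynomials agree at no more than $k$ positions. Let $\pi=\pi(v,v',a)$ count, by group and sign, the agreeing positions that have $a_{i(x)}=1$. Then

$$\langle z_{v',a},w^+\rangle=t_\pi(w),\qquad\text{where}\quad t_\pi(w):=t_\pi+\frac{\langle\pi^++\pi^-,\bar w\rangle}s.\tag{7}$$

For every pattern, $|t_\pi(w)-t_\pi|\le2k/s\le\tau/10$. In particular, $t_\pi(w)\in I_j$.

*The link.* Let $\sigma^+=\sigma$ outside $I_j$. On $I_j$, interpolate linearly between the endpoints, where $\sigma=\sigma_0$, and the values

$$\sigma^+(t_\pi(w))=\sigma_0(t_\pi)\quad\text{for all patterns }\pi.\tag{8}$$

Moving each knot from $t_\pi$ to $t_\pi(w)$ changes each gap by at most one fifth of its length. The new slopes therefore lie in $[1/4.8,\,1/3.2]\subset[1/5,1/3]$. Together with (6) and (7), this shows that we have a level-$j$ instance.

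*The value.* By (6), block $v$ reproduces the old instance and contains the good point. By (7) and (8), the answer distribution outside block $v$ is determined by $v$ and the queried point. It does not depend on $(w,\sigma)$.

Given a $j$-batch algorithm for the new instance, we solve the old instance as follows. Draw $v$ and simulate the algorithm. Answer queries outside block $v$ ourselves, and forward each query $z_{v,a}$ to the old teacher as $a$. Abort if the first batch meets block $v$. If the algorithm outputs $z_{v,a}$, output $a$.

This simulation uses at most $j-1$ batches. The first batch is independent of $v$, so the probability of aborting is at most $N/q^{k+1}\le1/q\le2^{-j-3}$. ∎

### B.2 Choosing the Parameters

*Proof of Theorem 2.* Apply Lemma 6 $B$ times, and let $m_j$ be the dimension at level $j$. We have $m_0=3$ and $m_j\ge2^{j+1}$, so each application is valid. The final value is at most $1/2+\sum_{j\ge1}2^{-j-3}=5/8$. It remains to ensure $m_B\le d$, since we can then pad with zeros.

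At level 1, take $k=\lceil\log N\rceil$. Then $P\le(k+1)^6$, so $\log m_1\le C_2\log\log N$ for an absolute constant $C_2\ge1$. This proves the case $B=1$ for any $c\le1/C_2$.

For $B\ge2$, put $x_j=\log m_j/\log N$. At a level $j\ge2$ with $x_{j-1}\le1$, take $k=\lceil x_{j-1}^{-1/2}\rceil$. Since $P\le(2m+1)^k\le m^{2k}$, we get $x_j\le C_3\sqrt{x_{j-1}}$ with $C_3=5C_1$. Define

$$\bar x_j=C_3^2\Big(\frac{C_2\log\log N}{\log N}\Big)^{2^{1-j}}.$$

If $\bar x_B\le1$, then $\bar x_1\le\dots\le\bar x_B\le1$, and induction gives $x_j\le\bar x_j$ for all $j\le B$. As $N=d^T$ with $T\ge1$, it suffices to show $T\bar x_B\le1$.

Put $\beta=2^{1-B}\le1/2$ and $D=\log d/\log\log d$. For $c\le1$ we have $T=cD^{\beta/(1-\beta)}\le\log d$, and so $\log\log N/\log N\le2/(TD)$. Therefore

$$T\bar x_B\le2C_2C_3^2\,T^{1-\beta}D^{-\beta}\le2C_2C_3^2\sqrt c.$$

This is at most 1 for a small enough absolute constant $c$. ∎

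## C Proof of Theorem 3

For (a), run version (a) of Algorithm 1 on the $H$ pools in parallel, each with failure probability $\delta/H$, and merge simultaneous batches. With probability at least $1-\delta$, the planner receives exactly the true rewards on all pools.

For (b), take the pool $\mathcal Z$ of Theorem 2. Each lifting multiplies its size by $q^{k+1}$, where $q\le d$ and $k=O(\log N)$. Hence $H:=\lceil\log|\mathcal Z|\rceil=O(B\log N\log d)$.

Use a complete binary tree with $H$ stages, and map its $2^H$ last-stage state–action pairs onto $\mathcal Z$. The last stage has the teacher of Theorem 2. Earlier stages have a known teacher with constant score $-1/2$, and so give zero reward.

The optimal value is 1. A $1/4$-optimal policy therefore ends at a copy of the good point with probability at least $3/4$. Since the dynamics are known, such a policy identifies the good point, and Theorem 2 applies. ∎
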